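\documentclass{amsart}
\usepackage{amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Boundedness of a parallel hybrid method]{Boundedness of a parallel hybrid method and existence of common solutions in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{47H09, 47H10, 47J25, 65Y05}
\keywords{Hybrid method, inconsistent problem, variational inequality, control parameter, parallel computation.}

\begin{abstract}
For one nonexpansive mapping, the hybrid method generates a bounded infinite sequence exactly when a fixed point exists. We ask whether Hieu's parallel hybrid method for equilibrium problems, $M$ variational inequalities and nonexpansive mappings has the corresponding property. The answer depends on how much the control parameters $\alpha_n$ fluctuate. If $M=1$ or $\liminf\alpha_n>1/2$, the property holds if and only if $\sum|\alpha_{n+1}-\alpha_n|^2=\infty$. If $\limsup\alpha_n<1/2$, it holds if and only if $\{\alpha_n\}$ cannot be covered by $M$ sequences with square summable differences. Periodic parameters are also classified. We prove residual estimates which do not presuppose a solution, and we show that, for constant parameters and $M\ge2$, the iterates can be bounded without converging weakly.
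\end{abstract}

\maketitle

\section{Introduction}

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the projection onto $C$. For $A:C\to H$, $f:C\times C\to\mathbb R$ and $S:C\to C$, we write
\begin{gather*}
VI(A,C)=\{x\in C:\ip{Ax}{y-x}\ge0\ \ \forall y\in C\},\\
EP(f)=\{x\in C:f(x,y)\ge0\ \ \forall y\in C\},\qquad F(S)=\{x\in C:Sx=x\}.
\end{gather*}

The hybrid method originates in the thesis of Haugazeau \cite{Ha}. For a nonexpansive mapping $S:H\to H$, in the form studied by Nakajo and Takahashi \cite{NT}, it reads
\begin{equation}\label{CQ}
\begin{cases}
y_n=\alpha_nx_n+(1-\alpha_n)Sx_n,\\
C_n=\{v\in H:\|v-y_n\|\le\|v-x_n\|\},\\
Q_n=\{v\in H:\ip{x_0-x_n}{x_n-v}\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0.
\end{cases}
\end{equation}
Here and in the whole paper, $\alpha_n\ge0$ and $\sup_n\alpha_n<1$. Solodov and Svaiter \cite{SS} found that their proximal version of the method becomes unbounded when there is no solution. Bauschke and Combettes proved a general result of this kind, which contains the following trichotomy.

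\begin{theorem}\label{tri}\cite{BC}
For the method \eqref{CQ}, exactly one of the following holds:
\begin{itemize}
\item[(i)] $F(S)\ne\emptyset$ and $x_n\to P_{F(S)}x_0$;
\item[(ii)] $F(S)=\emptyset$ and $\|x_n\|\to\infty$;
\item[(iii)] $F(S)=\emptyset$ and $C_n\cap Q_n=\emptyset$ for some $n$.
\end{itemize}
\end{theorem}

Related existence criteria are due to Matsushita and Takahashi \cite{MT}, to Atsushiba \cite{At} for families of nonexpansive mappings, and to Bauschke, Chen and Wang \cite{BCW} for quasi-nonexpansive mappings. When such a criterion is applied to a composition of mappings, it detects the fixed points of the composition. These may exist although the factors have no common fixed point.

In 2015, developing the farthest point rule of Anh and Chung \cite{AC}, Hieu \cite{Hi} introduced a method which composes three parallel stages. Its data are bifunctions $f_1,\dots,f_K$ satisfying the conditions recalled in Section 2, $\alpha$-inverse strongly monotone operators $A_1,\dots,A_M:C\to H$, nonexpansive mappings $S_1,\dots,S_N:C\to C$, numbers $\lambda\in(0,2\alpha)$ and $r_n\ge r>0$, and a point $x_0\in H$. For $n\ge0$,
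\begin{equation}\label{PH}
\begin{cases}
z_n^l=T_{r_n}^{f_l}x_n,\quad \bar z_n\text{ is a point }z_n^l\text{ farthest from }x_n,\\
u_n^k=P_C(\bar z_n-\lambda A_k\bar z_n),\quad \bar u_n=u_n^{k_n}\text{ is a point }u_n^k\text{ farthest from }x_n,\\
y_n^i=\alpha_n\bar u_n+(1-\alpha_n)S_i\bar u_n,\quad \bar y_n\text{ is a point }y_n^i\text{ farthest from }x_n,\\
C_n=\{v\in H:\|v-\bar y_n\|\le\|v-\bar z_n\|\le\|v-x_n\|\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0,
\end{cases}
\end{equation}
where $Q_n$ is as in \eqref{CQ} and $T_r^f$ is the resolvent of $f$. Let $F$ be the intersection of all the sets $EP(f_l)$, $VI(A_k,C)$ and $F(S_i)$.

\begin{theorem}\label{hieu}\cite[Theorem 3.1]{Hi}
If $F\ne\emptyset$, then \eqref{PH} is well defined and $x_n\to P_Fx_0$ strongly.
\end{theorem}

Our question is whether the hypothesis $F\neq\emptyset$ can be read off the iterates. An infinite sequence $\{x_n\}$ generated by \eqref{PH} will be called an \emph{orbit}. We say that $\{\alpha_n\}$ is \emph{$M$-conclusive} if, for all $H$, $C$ and all data with $M$ operators $A_k$, the existence of a bounded orbit implies $F\ne\emptyset$. Since $\|x_n-x_0\|$ is nondecreasing, this means that the trichotomy of Theorem \ref{tri} holds for \eqref{PH} and $F$.

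Two features of \eqref{PH} determine the answer. First, $S_i\bar u_n$ is averaged with $\bar u_n$. If it were averaged with $x_n$, as in \cite{TT}, no sequence would be conclusive: for the projections onto two parallel lines, every point of the second line would be stationary. In \eqref{PH}, such a false solution moves when $\alpha_n$ changes. Second, the farthest point rule can compensate for a change of $\alpha_n$ by changing $k_n$. To measure the balance of these effects, we put
\[
E_M(n)=\min\sum_{j=0}^{n-1}\max_{1\le k\le M}|\beta^k_{j+1}-\beta^k_j|^2,\qquad E_M=\lim_{n\to\infty}E_M(n),
\]
where the minimum is over all $\beta_j^k\in[0,1]$ with $\alpha_j\in\{\beta_j^1,\dots,\beta_j^M\}$ for $0\le j\le n$. Thus $E_1=\sum|\alpha_{n+1}-\alpha_n|^2$. By compactness, $E_M<\infty$ means that the graph of $\{\alpha_n\}$ is covered by the graphs of $M$ sequences with square summable differences. We prove the following.
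\begin{itemize}
\item If $M=1$ or $\liminf\alpha_n>1/2$, then $\{\alpha_n\}$ is $M$-conclusive if and only if $E_1=\infty$.
\item If $\limsup\alpha_n<1/2$, then it is $M$-conclusive if and only if $E_M=\infty$.
\item A nonconstant periodic sequence is $M$-conclusive if and only if it takes more than $M$ values or its two largest values $a,b$ satisfy $\frac1{1-a}+\frac1{1-b}>4$.
\end{itemize}
The numbers $K$ and $N$ play no role. The familiar assumption $\sum|\alpha_{n+1}-\alpha_n|<\infty$ always destroys the trichotomy. In our counterexamples each individual problem is solvable and the farthest point is unique at every step. Most of them are built by prescribing an orbit and then applying Kirszbraun's theorem, a device used by Genel and Lindenstrauss \cite{GL}.

Section 2 contains standard facts and some elementary lemmas. In Section 3 we estimate the residual along an arbitrary orbit, construct bounded orbits for inconsistent problems, and deduce the three criteria.

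\section{Preliminaries}

General facts on nonexpansive mappings can be found in \cite{Book}. An operator $A$ is \emph{$\alpha$-inverse strongly monotone} if $\ip{Ax-Ay}{x-y}\ge\alpha\|Ax-Ay\|^2$. As in \cite{Hi}, each bifunction satisfies $f(x,x)=0$, $f(x,y)+f(y,x)\le0$ and $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$, and $f(x,\cdot)$ is convex and lower semicontinuous. Then $T_r^fx$ is the unique $z\in C$ such that
\[
f(z,y)+r^{-1}\ip{y-z}{z-x}\ge0\qquad\forall y\in C.
\]
The mapping $T_r^f$ is nonexpansive and its fixed point set is $EP(f)$ \cite{CH}. The mappings $U_k=P_C(I-\lambda A_k)P_C$ and $S_iP_C$ are nonexpansive on $H$, with fixed point sets $VI(A_k,C)$ and $F(S_i)$. Hence $F$ is the zero set of the \emph{residual}
\[
R(x)=\max_{l,k,i}\{\|x-T_r^{f_l}x\|,\ \|x-U_kx\|,\ \|x-S_iP_Cx\|\}.
\]
We use the notation $a_+=\max\{a,0\}$ and
\[
t_n=\frac1{1-\alpha_n},\qquad s_n=t_n-1,\qquad \bar t=\sup_nt_n.
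\]

\begin{lemma}\label{res}
{\rm(i)} If $0<r\le r'$, then $\|x-T_r^fx\|\le\|x-T_{r'}^fx\|$.

{\rm(ii)} If $\{x_n\}$ is bounded and $\inf_nR(x_n)=0$, then $F\ne\emptyset$.
\end{lemma}

\begin{proof}
Put $a=T_r^fx-x$ and $b=T_{r'}^fx-x$. Adding the two defining inequalities gives $\ip{b-a}{r'a-rb}\ge0$. Hence $(\|a\|-\|b\|)(r'\|a\|-r\|b\|)\le0$, which proves (i). Part (ii) follows from weak compactness and the demiclosedness principle.
\end{proof}

\begin{lemma}\label{ext}
{\rm(i)} Let $\{u_n\}$ be bounded and $\|v_n-v_j\|\le\|u_n-u_j\|$ for all $n,j$. Then there is a nonexpansive $S:H\to H$ with $Su_n=v_n$ and $F(S)\ne\emptyset$. In terms of $B_n=u_n-v_n$, the assumed inequality is
\begin{equation}\label{coco}
\ip{B_n-B_j}{u_n-u_j}\ge\tfrac12\|B_n-B_j\|^2.
\end{equation}

{\rm(ii)} For a nonempty closed convex set $D$, the operator
\[
G_Dx=\frac{x-P_Dx}{\max\{1,\|x-P_Dx\|\}}
\]
is $1$-inverse strongly monotone.
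\end{lemma}

\begin{proof}
In (i), take a Kirszbraun extension and compose it with the projection onto a closed ball containing all $v_n$. Browder's theorem gives a fixed point. In (ii), $I-G_D$ is the proximity operator of the distance to $D$, so $G_D$ is firmly nonexpansive.
\end{proof}

For $x,d\in H$, let $\Pi(x,d)$ be the point of least norm of
\[
\{v:\ip{v-x}{d}\ge\tfrac12\|d\|^2\}\cap\{v:\ip{v-x}{x}\ge0\},
\]
provided this set is nonempty. \emph{In all examples below we take $C=H$, $K=N=1$, $f_1=0$, $\lambda=1$ and $x_0=0$.} Then $\bar z_n=x_n$ and $x_{n+1}=\Pi(x_n,\bar y_n-x_n)$, the two sets above being $C_n$ and $Q_n$.

\begin{lemma}\label{step}
{\rm(i)} If $d\ne0$ and $\Pi(x,d)$ is defined, it lies on the boundary of the first half-space and equals $\theta x+\eta d$ with $\theta\ge0$, $\eta>0$. If $\theta=0$, it is the projection of $0$ onto that half-space. If $\theta>0$, then $\Pi(x,d)-x\perp x$.

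{\rm(ii)} Let $\tau\perp x$ and $0<g\|x\|\le\|\tau\|$. There is $\theta>0$ such that
\[
\Pi(x,-gx+\theta\tau)=x+\tau,\qquad \tfrac12g^2\|x\|^2\le\theta\|\tau\|^2\le g^2\|x\|^2.
\]
\end{lemma}

\begin{proof}
Part (i) states the Kuhn--Tucker conditions. Here $\eta=0$ would give $\Pi(x,d)=x$, which violates the first constraint. In (ii), take $\theta=1-(1-g^2\|x\|^2/\|\tau\|^2)^{1/2}$ and $d=-gx+\theta\tau$. Then $\|d\|^2=2\theta\|\tau\|^2$, so both constraints are active at $x+\tau$. Since $x+\tau=(1+g/\theta)x+d/\theta$, the Kuhn--Tucker conditions hold.
\end{proof}

For $s,s'\ge0$ and unit vectors $e,e'$, we have $\|se-s'e'\|^2=(s-s')^2+ss'\|e-e'\|^2$. Therefore
\begin{equation}\label{V}
\|se-s'e'\|-\|e-e'\|\ge V(s,s'):=\min_{0\le z\le2}\Big(\sqrt{(s-s')^2+ss'z^2}-z\Big).
\end{equation}

\begin{lemma}\label{unit}
{\rm(i)} If $s,s'\ge s_*>1$, then $V(s,s')\ge(1-s_*^{-2})^{1/2}|s-s'|$.

{\rm(ii)} If $s\ne s'$ and $s+s'>2$, then $V(s,s')>0$.

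{\rm(iii)} If $p\ge2$, $0\le\sigma_1<\dots<\sigma_p$ and $\sigma_{p-1}+\sigma_p\le2$, there are unit vectors $w_1,\dots,w_p\in\mathbb R^p$ with $\|\sigma_iw_i-\sigma_jw_j\|\le\|w_i-w_j\|$ for all $i,j$.
\end{lemma}

\begin{proof}
Part (i) is the Cauchy--Schwarz inequality for the vectors $(|s-s'|,s_*z)$ and $((1-s_*^{-2})^{1/2},s_*^{-1})$. For (ii), the expression $(s-s')^2+(ss'-1)z^2$ is affine in $z^2$ and is positive at $z=0$ and $z=2$.

In (iii), an orthonormal basis $e_1,\dots,e_p$ works if $\sigma_p\le1$. Otherwise write $\sigma_p=1+c$, so that $0<c\le1-\sigma_i$ for $i<p$. Then $\sigma_i\sigma_j<1$ for $i\neq j$, and we need $\|w_i-w_j\|^2\ge D(\sigma_i,\sigma_j)$, where $D(s,s')=(s'-s)^2/(1-ss')$. For $i<p$, put
\[
\gamma_i=1-\tfrac12D(\sigma_i,1-c)\in[0,1],\qquad w_i=\gamma_ie_p+(1-\gamma_i^2)^{1/2}e_i,
\]
and let $w_p=-e_p$. For $i<j<p$,
\[
\|w_i-w_j\|^2=2-2\gamma_i\gamma_j\ge D(\sigma_i,1-c)\ge D(\sigma_i,\sigma_j).
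\]
Since $1-\sigma_i(1\pm c)\ge(1-\sigma_i)^2$, we also have
\[
D(\sigma_i,1-c)+D(\sigma_i,1+c)\le\frac{2(1-\sigma_i)^2+2c^2}{(1-\sigma_i)^2}\le4.
\]
Hence $\|w_i-w_p\|^2=4-D(\sigma_i,1-c)\ge D(\sigma_i,\sigma_p)$.
\end{proof}

\section{Main results}

We begin with two estimates which are valid whether or not $F$ is empty. Put $\delta_n=\|x_{n+1}-x_n\|$.

\begin{theorem}\label{est}
As long as the iterates involved are defined, the method \eqref{PH} satisfies
\begin{align}
\sqrt{E_M(n)}\,\min_{j\le n}R(x_j)&\le192\,\bar t\,\|x_{n+1}-x_0\|,\label{est1}\\
V(s_n,s_j)R(x_n)&\le48\,\bar t^{\,2}\,(\|x_n-x_j\|+\delta_n+\delta_j).\label{est2}
\end{align}
\end{theorem}

\begin{proof}
\textbf{Step 1.} \emph{Basic inequalities.} As in \cite{Hi}, the inclusion $x_{n+1}\in C_n\cap Q_n$ and the farthest point rule give
\begin{equation}\label{basic}
\sum_{j\le n}\delta_j^2\le\|x_{n+1}-x_0\|^2,\qquad\|x_n-y_n^i\|\le2\delta_n,\qquad\|x_n-z_n^l\|\le2\delta_n.
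\end{equation}
The functions $\rho(x)=\max_k\|U_kx-x\|$ and $\psi_k(x)=\|U_kx-S_1U_kx\|$ are $2$-Lipschitz. Put $w_n=\bar u_n-x_n$ and $\rho_n=\rho(x_n)+\delta_n$. Since $u_n^k=U_k\bar z_n$, we have $\|u_n^k-U_kx_n\|\le2\delta_n$. By the choice of $k_n$ and the definition of $y_n^i$,
\begin{equation}\label{wn}
\big|\|w_n\|-\rho(x_n)\big|\le2\delta_n,\qquad\big|(1-\alpha_n)\|\bar u_n-S_i\bar u_n\|-\|w_n\|\big|\le2\delta_n.
\end{equation}
Moreover, $\big|\psi_{k_n}(x_n)-\|\bar u_n-S_1\bar u_n\|\big|\le4\delta_n$ and $\|x_n-S_iP_Cx_n\|\le2\|w_n\|+\|\bar u_n-S_i\bar u_n\|$. Together with Lemma \ref{res}(i), these inequalities yield
\begin{equation}\label{key}
|(1-\alpha_n)\psi_{k_n}(x_n)-\rho_n|\le9\delta_n,\qquad R(x_n)\le8\bar t\rho_n.
\end{equation}

\textbf{Step 2.} \emph{Proof of \eqref{est1}.} The first inequality in \eqref{key} allows us to recover $\alpha_n$ approximately from $x_n$ and $k_n$. We may assume that $\gamma=\min_{j\le n}\rho_j>0$. On $[\gamma,\infty)\times[0,\infty)$, the function $\phi(a,b)=1-a/\max\{a,b\}$ takes values in $[0,1]$ and is $1/\gamma$-Lipschitz in each variable. Considering $b\ge a$ and $b<a$ separately, one gets
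\[
|\phi(a,b)-\alpha_j|\le|a-(1-\alpha_j)b|/\gamma.
\]
The numbers $\phi(\rho_j,\psi_k(x_j))$ change by at most $(5\delta_j+\delta_{j+1})/\gamma$ from $j$ to $j+1$. For $k=k_j$ they are within $9\delta_j/\gamma$ of $\alpha_j$. Let $\beta_j^k$ be these numbers for $k\ne k_j$, and let $\beta_j^{k_j}=\alpha_j$. Then
\[
\max_k|\beta^k_{j+1}-\beta^k_j|\le(14\delta_j+10\delta_{j+1})/\gamma\qquad(j<n).
\]
By \eqref{basic}, $\gamma\sqrt{E_M(n)}\le24\|x_{n+1}-x_0\|$. Now \eqref{est1} follows from \eqref{key}.

\textbf{Step 3.} \emph{Proof of \eqref{est2}.} Put $\varepsilon=\|x_n-x_j\|+\delta_n+\delta_j$. We have
\[
S_1(x_n+w_n)=x_n-s_nw_n+t_n(y_n^1-x_n),
\]
and the same identity holds for $j$. Since $S_1$ is nonexpansive,
\[
\|s_nw_n-s_jw_j\|-\|w_n-w_j\|\le2\bar t\varepsilon.
\]
Write $w_n=\|w_n\|e$ and $w_j=\|w_j\|e'$ with unit vectors $e,e'$. By \eqref{wn}, $\|w_n-\rho_ne\|+\|w_j-\rho_ne'\|\le4\varepsilon$. Replacing $w_n,w_j$ by $\rho_ne,\rho_ne'$ therefore changes the left side by at most $4\bar t\varepsilon$. By \eqref{V}, $\rho_nV(s_n,s_j)\le6\bar t\varepsilon$, and \eqref{key} gives \eqref{est2}.
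\end{proof}

The order of \eqref{est1} for $M=1$ is attained by two parallel half-lines, for which $R\ge1/2$ everywhere.

\begin{theorem}\label{plane}
In $\mathbb R^2$, let $L_a=[2,\infty)\times\{a\}$, $A_1=I-P_{L_1}$ and $S_1=P_{L_0}$. Then \eqref{PH} generates an orbit, and $\|x_{n+1}\|^2\le c+2E_1(n)$ with $c$ independent of $n$.
\end{theorem}

\begin{proof}
Write $x_n=(a_n,b_n)$. Here $\bar y_n=P_{L_{\alpha_n}}x_n$. Thus $L_{\alpha_n}\subset C_n$ and
\[
d_n:=\bar y_n-x_n=((2-a_n)_+,\ \alpha_n-b_n).
\]
We show by induction that $x_n$ is defined, $a_n>0$ and $|b_n|\le3$ for $n\ge1$. This holds for $x_1=(1,\alpha_0/2)$. Assume it for $n$. If $d_n=0$, then $x_{n+1}=x_n$, so let $d_n\ne0$. As $a_n>0$, the set $L_{\alpha_n}\cap Q_n$ is a half-line, with an endpoint $v$. Hence $x_{n+1}$ is defined, and $x_{n+1}=\theta x_n+\eta d_n$ as in Lemma \ref{step}(i).

If $\theta=0$ or $v=(2,\alpha_n)$, then $\|x_{n+1}\|\le\sqrt5$. Otherwise $x_{n+1}$ and $v$ lie on the line $\partial Q_n$. In that case $x_{n+1}$ is the point of $C_n\cap\partial Q_n$ nearest to $x_n$, so it belongs to $[x_n,v]$. In both cases $|b_{n+1}|\le3$. The number $a_{n+1}=\theta a_n+\eta(2-a_n)_+$ can vanish only if $\theta=0$ and $a_n\ge2$. But then $(0,\alpha_n)\in C_n$ and $\|x_{n+1}\|\le1<\|x_n\|$, which is impossible. This completes the induction.

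If $\|x_n\|<5$ for all $n$, there is nothing more to prove. Otherwise $\|x_n\|\ge5$ and $a_n\ge4$ from some index $n_0$ on. For such $n$, Lemma \ref{step}(i) gives $b_{n+1}=(b_n+\alpha_n)/2$ and $x_{n+1}-x_n\perp x_n$. Hence $|a_{n+1}-a_n|\le|b_{n+1}-b_n|$. With $\epsilon_n=\alpha_n-b_n$, we obtain
\[
\|x_{n+1}\|^2-\|x_n\|^2\le\tfrac12\epsilon_n^2,\qquad\epsilon_{n+1}=\tfrac12\epsilon_n+\alpha_{n+1}-\alpha_n.
\]
The recursion implies $\sum_{j=n_0}^n\epsilon_j^2\le2\epsilon_{n_0}^2+4E_1(n)$, and the bound follows.
\end{proof}

For $M\ge2$ we must also control the indices $k_n$. The next lemma makes the farthest point rule follow a prescribed sequence of indices.

\begin{lemma}\label{real}
Let $H=W\oplus Z$ be an orthogonal sum, let $w_1,\dots,w_p\in W$ be unit vectors with $p\le M$, and let $k_n\in\{1,\dots,p\}$. Suppose that $x_0=0$, $x_{n+1}=\Pi(x_n,d_n)$, and $\{x_n\}$ is bounded. Assume that
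\begin{itemize}
\item[(a)] $u_n=x_n+w_{k_n}$ and $B_n=t_n(w_{k_n}-d_n)$ satisfy \eqref{coco};
\item[(b)] $P_Zx_n\notin Z_k:=\overline{\operatorname{conv}}\{P_Zx_j:k_j=k\}$ whenever $k\ne k_n$.
\end{itemize}
Then $\{x_n\}$ is an orbit for some data with $M$ operators and $F=\emptyset$.
\end{lemma}

\begin{proof}
Put $H_k=\{v:\ip{v}{w_k}\ge1+\sup_n\|x_n\|\}$ and $D_k=\{v\in H_k:P_Zv\in Z_k\}$. Let $A_k=\frac12(G_{H_k}+G_{D_k})$ if $k$ occurs in $\{k_n\}$, and $A_k=0$ otherwise. These operators are $1$-inverse strongly monotone, and each has a zero.

We have $G_{H_k}x_n=-w_k$. The vector $G_{D_k}x_n$ has norm one, and it equals $-w_k$ exactly when $P_Zx_n\in Z_k$. By (b) and strict convexity, $A_{k_n}x_n=-w_{k_n}$ and $\|A_kx_n\|<1$ for $k\ne k_n$. Thus $u_n$ is the unique farthest point. Lemma \ref{ext} provides $S_1$ with $S_1u_n=u_n-B_n$, and then $\bar y_n=x_n+d_n$. So $\{x_n\}$ is an orbit. If $F$ were nonempty, Theorem \ref{hieu} would give $A_kx_n\to0$ for every $k$, contrary to $\|A_{k_n}x_n\|=1$.
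\end{proof}

We now show that, far from the origin, hybrid steps can follow any bounded path with square summable differences. The vectors $d_n$ will be very short and will point almost toward the origin. The two half-spaces then form a thin wedge, whose edge contains the desired next point.

\begin{lemma}\label{path}
Let $H=W\oplus Z$ with $\dim Z=\infty$, let $h\in Z$ be a unit vector, and let $L>0$. Let $\{\xi_n\}_{n\ge m}\subset W$ be bounded, with $\sum\|\xi_{n+1}-\xi_n\|^2<\infty$. There is $c>0$ such that, for every sufficiently large $\Lambda$, there are $x_n,d_n$ $(n\ge m)$ with $x_{n+1}=\Pi(x_n,d_n)$ and the following properties, where $q_n=-t_nd_n$:
\begin{itemize}
\item[(i)] $P_Wx_n=\xi_n$, $\|x_n-\Lambda h\|\le c$ and $\|q_n\|\le1/\Lambda$;
\item[(ii)] for each $n$, some vector of $Z$ is orthogonal to all $x_j$ with $j\ne n$, but not to $x_n$;
\item[(iii)] $\ip{q_n-q_j}{x_n-x_j}\ge L\|q_n-q_j\|^2$ for all $n,j\ge m$;
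\item[(iv)] $\ip{q_n}{x_n-v}\ge L\|q_n\|^2$ whenever $\|v\|\le\Lambda/2$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1.} \emph{The points $x_n$.} For $\Lambda>2\sup\|\xi_n\|$, put
\[
\omega_n=\xi_n+(\Lambda^2-\|\xi_n\|^2)^{1/2}h,\qquad a_n=\tfrac12\|\omega_{n+1}-\omega_n\|^2\le\|\xi_{n+1}-\xi_n\|^2.
\]
Let $b_{m-1}=0$, and define positive numbers $b_n,\nu_n$ for $n\ge m$ by
\[
b_n^2=\tfrac56b_{n-1}^2+a_n+2^{-n},\qquad\nu_n^2=5a_n+6\cdot2^{-n}.
\]
Then $\sum b_n^2$ and $\sum\nu_n^2$ are bounded independently of $\Lambda$. Choose vectors $h_n,h_n'\in Z$ which together with $h$ form an orthonormal system, and set
\[
\zeta_n=4\sum_{j=m}^{n-2}b_jh_j+5b_{n-1}h_{n-1}+2b_nh_n,\qquad x_n=\omega_n+\zeta_n+\nu_nh_n'.
\]
The assertions about $x_n$ in (i) hold, and (ii) holds with the vector $h_n'$.

Put $\tau_n=x_{n+1}-x_n$. Since $\zeta_{n+1}-\zeta_n=-b_{n-1}h_{n-1}+3b_nh_n+2b_{n+1}h_{n+1}$ and $\|\omega_n\|=\Lambda$, we have $\|\tau_n\|\ge\max\{3b_n,2b_{n+1}\}$ and
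\[
\ip{x_n}{\tau_n}=-a_n+6b_n^2-5b_{n-1}^2-\nu_n^2=0.
\]
In particular, $\|x_{n+1}\|^2=\|x_n\|^2+\|\tau_n\|^2$. We claim that, for large $\Lambda$,
\begin{equation}\label{inner}
\ip{x_n}{x_n-v}\ge b_n^2\quad\text{if }v=x_j\text{ with }j\notin\{n,n+1\},\text{ or }\|v\|\le\Lambda/2.
\end{equation}
For $j<n$, the left side is at least $\frac12(\|x_n\|^2-\|x_j\|^2)\ge\frac12\|\tau_{n-1}\|^2\ge2b_n^2$. For $j\ge n+2$, it equals
\[
\ip{x_n}{x_{n+1}-x_j}=\ip{\omega_n}{\omega_{n+1}-\omega_j}+2b_n^2\ge-a_n+2b_n^2\ge b_n^2.
\]
For $\|v\|\le\Lambda/2$, it is at least $\Lambda^2/2$. This proves the claim.

\textbf{Step 2.} \emph{The vectors $d_n$.} Fix $\Lambda$ and let $\varepsilon>0$ be small. Lemma \ref{step}(ii), with $g=\varepsilon b_n^4$, gives $d_n=-\varepsilon b_n^4x_n+\theta_n\tau_n$ with $\Pi(x_n,d_n)=x_{n+1}$. Uniformly in $n$,
\[
\|\theta_n\tau_n\|=O(\varepsilon^2b_n^7),\qquad\|q_n\|=O(\varepsilon b_n^4).
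\]
Put $q_{m-1}=0$ and recall that $b_{n-1}^2\le\frac65b_n^2$. For sufficiently small $\varepsilon$, we have $\|q_n\|\le1/\Lambda$, and every $v$ in \eqref{inner} satisfies
\begin{equation}\label{push}
\ip{q_n}{x_n-v}\ge\tfrac12\varepsilon b_n^6\ge2L(\|q_n\|^2+\|q_{n-1}\|^2).
\end{equation}
This proves (iv). For $j<n$, we also get
\[
\ip{q_n}{x_n-x_j}+\ip{q_j}{x_j-x_n}\ge2L(\|q_n\|^2+\|q_j\|^2).
\]
Indeed, if $j<n-1$, then \eqref{push} applies to both terms. If $j=n-1$, it applies to the first term, and the second equals $t_j\theta_j\|\tau_j\|^2\ge0$. This proves (iii).
\end{proof}

\begin{theorem}\label{main}
Assume that one of the following holds:
\begin{itemize}
\item[(a)] $M=1$ or $\liminf\alpha_n>1/2$; in this case put $E=E_1$;
\item[(b)] $\limsup\alpha_n<1/2$; in this case put $E=E_M$.
\end{itemize}
Then $\{\alpha_n\}$ is $M$-conclusive if and only if $E=\infty$. If $E<\infty$ and $M\ge2$, there is a bounded orbit in $\ell^2$ which does not converge weakly.
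\end{theorem}

\begin{proof}
\textbf{Step 1.} \emph{Sufficiency.} Let $\{x_n\}$ be a bounded orbit. If $E_M=\infty$, then $\inf R(x_n)=0$ by \eqref{est1}. Suppose instead that $\liminf\alpha_n>1/2$ and $E_1=\infty$. Then $\liminf s_n>1$ and $|s_{n+1}-s_n|\ge|\alpha_{n+1}-\alpha_n|$. By Lemma \ref{unit}(i), \eqref{est2} with $j=n+1$, and \eqref{basic},
\[
\sum_n|\alpha_{n+1}-\alpha_n|^2R(x_n)^2<\infty.
\]
Again $\inf R(x_n)=0$. In both cases $F\ne\emptyset$ by Lemma \ref{res}.

For $M=1$, necessity follows from Theorem \ref{plane}. For $M\ge2$, it suffices to construct a bounded orbit which does not converge weakly, since Theorem \ref{hieu} then forces $F=\emptyset$. Let $W$ have an orthonormal basis $e_0,\dots,e_M$, let $Z=\ell^2$, and fix a unit vector $h\in Z$. Below, $O(\cdot)$ refers to $\Lambda\to\infty$ and is uniform in $n$.

\textbf{Step 2.} \emph{The case $M\ge2$, $E_1<\infty$.} We use $A_2$ once, to reach the path of Lemma \ref{path}, and $A_1$ afterwards. Apply that lemma with $m=L=1$ and $\xi_n=\sin(\log n)e_0+s_ne_1$. The resulting sequence is bounded and does not converge weakly. Put $v=x_1/\|x_1\|$ and
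\[
u_0=2x_1+\tfrac14v,\quad B_0=\tfrac14t_0v,\qquad u_n=x_n+e_1,\quad B_n=t_ne_1+q_n\quad(n\ge1).
\]
For $n,j\ge1$, property (iii) gives
\[
\ip{B_n-B_j}{u_n-u_j}\ge(t_n-t_j)^2+\|q_n-q_j\|^2\ge\tfrac12\|B_n-B_j\|^2.
\]
For $n\ge1$, property (i) gives $u_0-u_n=\Lambda h+O(1)$ and $v=h+O(1/\Lambda)$. Hence $\ip{B_0-B_n}{u_0-u_n}=t_0\Lambda/4+O(1)$, while $\|B_0-B_n\|=O(1)$. Thus \eqref{coco} holds for large $\Lambda$, and we obtain $S_1$ with $S_1u_n=u_n-B_n$.

Let $A_1=G_D$, where $D=\{x:\ip{x}{e_1}\ge1+\sup\|x_n\|\}$. Let $A_k=0$ for $k\ge3$, and
\[
A_2x=-\kappa\big(\|x_1\|+\tfrac14-\ip{x}{v}\big)_+v,\qquad\kappa=\frac{2\|x_1\|+1/4}{\|x_1\|+1/4}\in(1,2).
\]
All these operators are $1/\kappa$-inverse strongly monotone, so $\lambda=1$ is admissible. We have $A_1x_n=-e_1$ for $n\ge0$, and $A_2x_0=-u_0$. For $n\ge1$, the inequality $\|x_n\|\ge\|x_1\|$ gives
\[
\|x_1\|-\ip{x_n}{v}\le\frac{\|x_1-x_n\|^2}{2\|x_1\|}=O(1/\Lambda).
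\]
So, for large $\Lambda$, we have $\|A_2x_0\|>1$ and $\|A_2x_n\|<1$ for $n\ge1$. Therefore $u_n$ is the unique farthest point at every step. Finally, $\bar y_0=2x_1$ and $\bar y_n=x_n+d_n$ for $n\ge1$. Hence $\{x_n\}$ is an orbit.

It remains to treat case (b) when $E_1=\infty$ and $E_M<\infty$. Now no operator can be reserved for the first step.

\textbf{Step 3.} \emph{The beginning of the orbit.} We move along a line until $C_n$ and $Q_n$ would become disjoint. Choose $\kappa\in(1,2)$ and $n_1$ such that $t_n\le\kappa$ for $n\ge n_1$. For $\gamma_0\le-n_1/2$, define
\[
\mu_n=1-\kappa(\gamma_n)_+/t_n,\qquad\gamma_{n+1}=\gamma_n+\mu_n/2.
\]
We have $\gamma_n\le0$ for $n\le n_1$. The map $\gamma_n\mapsto\gamma_{n+1}$ is strictly increasing, and for $n\ge n_1$ its value at $1$ is at most $1$. Hence $\gamma_n\le1$ for all $n$. Each $\gamma_n$ is a strictly increasing function of $\gamma_0$. By avoiding countably many values of $\gamma_0$, we can therefore ensure that $\mu_n\ne0$ for all $n$.

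If all $\mu_n$ were positive, then $\{\gamma_n\}$ would be increasing and $\sum\mu_n<\infty$. Since $t_n=\kappa\gamma_n/(1-\mu_n)$ for large $n$, the sequence $\{t_n\}$ would have bounded variation, contrary to $E_1=\infty$. Let $m$ be the first index with $\mu_m<0$. Then $m>n_1$, $\gamma_0<\dots<\gamma_m$ and $0<\gamma_m\le1$. Put
\[
x_n=(\gamma_n-\gamma_0)e_1,\quad k_n=1\quad(n\le m),\qquad d_n=\mu_ne_1,\quad q_n=0\quad(n<m).
\]
Then $x_{n+1}=\Pi(x_n,d_n)$ for $n<m$.

\textbf{Step 4.} \emph{The rest of the orbit.} Take $M$ sequences with square summable differences which cover $\{\alpha_n\}$, and apply to them the Lipschitz function $\beta\mapsto1/\max\{1-\beta,1/\kappa\}$. We obtain sequences $\{\beta_n^k\}_{n>m}$ in $(0,\kappa]$ with square summable differences, and indices $k_n$ with $\beta_n^{k_n}=t_n$. These properties persist if we redefine
\[
k_{m+1}=2,\qquad\beta^2_{m+1}=t_{m+1},\qquad\beta^1_{m+1}=\kappa\gamma_m.
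\]
Put $\eta=1/\kappa-1/2>0$ and $L=1/2+9/(4\eta)$. Lemma \ref{path}, applied to
\[
\xi_n=\sin(\log n)e_0+\sum_{k=1}^M(\beta_n^k/\kappa-\gamma_0)e_k\qquad(n>m),
\]
gives $x_n,d_n,q_n$ for $n>m$. The vector $\tau=x_{m+1}-x_m$ is orthogonal to $e_1$ and has norm $\Lambda+O(1)$. Also, $\mu_me_1$ is a negative multiple of $x_m$. By Lemma \ref{step}(ii), for large $\Lambda$ there is $\theta$ such that
\[
d_m=\mu_me_1+\theta\tau,\qquad\Pi(x_m,d_m)=x_{m+1},\qquad\tfrac12\mu_m^2\le\theta\|\tau\|^2\le\mu_m^2.
\]
Put $q_m=-t_m\theta\tau$. Then $\|q_n\|=O(1/\Lambda)$ for all $n$. The sequence $\{x_n\}$ is bounded and does not converge weakly.

\textbf{Step 5.} \emph{The hypotheses of Lemma \ref{real}, with $w_k=e_k$.} For $n>m$, condition (b) of that lemma follows from property (ii) and the equalities $P_Zx_j=0$, $j\le m$. For $n\le m$ and $k\ne1$, it holds because $\ip{z}{h}\ge\Lambda-c>0$ for all $z\in Z_k$.

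To verify condition (a), consider the $1/\kappa$-inverse strongly monotone operator
\[
Bu=\kappa\sum_{k=1}^M\big(\ip{u}{e_k}+\gamma_0-1\big)_+e_k,
\]
and put $u_n=x_n+e_{k_n}$, $p_n=Bu_n$. Then $p_n=\kappa(\gamma_n)_+e_1$ for $n\le m$, and $p_n=t_ne_{k_n}$ for $n>m$. Thus
\[
B_n=t_n(e_{k_n}-d_n)=p_n+q_n\qquad(n\ge0).
\]
Fix $j<n$, and write $\Delta x=x_n-x_j$, $\Delta p=p_n-p_j$, and so on. If $k_n\ne k_j$, then $n>m$ and $\|\Delta p\|\ge1$. Hence $\|\Delta u-\Delta x\|\le\sqrt2\|\Delta p\|$ in all cases. It follows that
\begin{align}
\ip{\Delta p+\Delta q}{\Delta u}&-\tfrac12\|\Delta p+\Delta q\|^2\notag\\
&\ge\eta\|\Delta p\|^2-3\|\Delta p\|\|\Delta q\|-\tfrac12\|\Delta q\|^2+\ip{\Delta q}{\Delta x}\label{s1}\\
&\ge\ip{\Delta q}{\Delta x}-L\|\Delta q\|^2.\label{s2}
\end{align}
We check that the left side is nonnegative for large $\Lambda$, uniformly in $j$ and $n$.

If $n<m$, then $\Delta q=0$. If $m<j$, use \eqref{s2} and property (iii). If $j<m<n$, use \eqref{s2} and property (iv). If $j<n=m$, then $\ip{\Delta q}{\Delta x}=0$ and $\Delta q=O(1/\Lambda)$, while $\Delta p$ is nonzero and independent of $\Lambda$. So \eqref{s1} is positive for these finitely many pairs. Finally, if $j=m<n$, properties (iv) and (i) give
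\[
\ip{\Delta q}{\Delta x}\ge t_m\theta\ip{\tau}{x_n-x_m}\ge\theta(\|\tau\|^2-2c\|\tau\|)\ge\tfrac14\mu_m^2,
\]
and \eqref{s2} is positive. Thus \eqref{coco} holds, and $\{x_n\}$ is an orbit by Lemma \ref{real}.
\end{proof}

For periodic parameters, no restriction on their position relative to $1/2$ is needed. Constant sequences are not conclusive, by Theorem \ref{plane} and Step 2 above.

\begin{theorem}\label{per}
Let $\{\alpha_n\}$ be periodic with $p\ge2$ distinct values, of which $a$ and $b$ are the two largest. Then $\{\alpha_n\}$ is $M$-conclusive if and only if
\[
p>M\qquad\text{or}\qquad\frac1{1-a}+\frac1{1-b}>4.
\]
\end{theorem}

\begin{proof}
Let $\sigma_1<\dots<\sigma_p$ be the values of $\{s_n\}$. The second condition says that $\sigma_{p-1}+\sigma_p>2$.

\textbf{Step 1.} \emph{Sufficiency.} If $p>M$, then in each period two different values lie on the same covering sequence. Hence $E_M=\infty$, and \eqref{est1} applies. If $\sigma_{p-1}+\sigma_p>2$, choose in each period indices $n,j$ with $s_n=\sigma_p$ and $s_j=\sigma_{p-1}$. For a bounded orbit, the right side of \eqref{est2} tends to zero along these pairs, and $V(\sigma_p,\sigma_{p-1})>0$ by Lemma \ref{unit}(ii). In both cases $\inf R(x_n)=0$, so $F\ne\emptyset$.

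\textbf{Step 2.} \emph{An auxiliary sequence.} Suppose that $p\le M$ and $\sigma_{p-1}+\sigma_p\le2$. Let $Z$ have an orthonormal basis $h,h_1,h_2,\dots$. Starting from $x_0=0$, put
\[
\epsilon_n=\min_{j\le n}\frac{\|h-x_j\|^2}{16t_j^2},\qquad d_n=\frac{h-x_n+\epsilon_nh_{n+1}}{t_n},\qquad x_{n+1}=\Pi(x_n,d_n).
\]
Assume inductively that $h\in Q_n$ and $h\ne x_n\in\operatorname{span}\{h,h_1,\dots,h_n\}$. Then $\|x_n\|\le1$ and $0<\epsilon_n\le\|h-x_n\|$. This gives $\|x_n+d_n-h\|\le\|x_n-h\|$, that is, $h\in C_n$. Thus $x_{n+1}$ is defined and $h\in Q_{n+1}$. By Lemma \ref{step}(i),
\begin{equation}\label{rec}
x_{n+1}=\theta_nx_n+\eta_n(h+\epsilon_nh_{n+1}),\qquad\theta_n\in\mathbb R,\quad\eta_n>0,
\end{equation}
which completes the induction. Since $\|x_{n+1}\|^2-\|x_n\|^2\ge\|d_n\|^2/4$ and all the norms $\|x_n\|$ are at most one, $\|x_{n+1}\|-\|x_n\|\ge2\epsilon_n$. Consequently,
\begin{equation}\label{sep}
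\|x_n-x_j\|\ge\epsilon_n+\epsilon_j\qquad(n\ne j).
\end{equation}

For $n\ge1$, put $c_n=\ip{x_n}{h_n}>0$. By \eqref{rec}, $\ip{x_j}{h_n}=c_n\theta_n\cdots\theta_{j-1}$ for $j>n$. So $h_n/c_n-\theta_nh_{n+1}/c_{n+1}$ has inner product $1$ with $x_n$ and $0$ with every other $x_j$. Also $\ip{x_j}{h}\ge\|x_j\|^2\ge\|x_1\|^2>0$ for $j\ge1$. Therefore no $x_n$, $n\ge0$, lies in the closed convex hull of the others.

\textbf{Step 3.} \emph{Necessity.} Take $W=\mathbb R^p$ and the vectors $w_k$ of Lemma \ref{unit}(iii), and define $k_n$ by $s_n=\sigma_{k_n}$. Condition (b) of Lemma \ref{real} was just proved. In the notation of that lemma,
\[
u_n=w_{k_n}+x_n,\qquad u_n-B_n=-\sigma_{k_n}w_{k_n}+h+\epsilon_nh_{n+1}.
\]
The correspondence $u_n\mapsto u_n-B_n$ is nonexpansive in the $W$-component by Lemma \ref{unit}(iii), and in the $Z$-component by \eqref{sep}. Thus condition (a) holds, and $\{x_n\}$ is a bounded orbit with $F=\emptyset$.
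\end{proof}

\begin{corollary}
{\rm(i)} If $\sum|\alpha_{n+1}-\alpha_n|<\infty$, then $\{\alpha_n\}$ is not $M$-conclusive for any $M$. For $M\ge2$, some bounded orbit fails to converge weakly.

{\rm(ii)} Let $\alpha_n=\frac13(n+1)^{-\vartheta}(n\sqrt2-\lfloor n\sqrt2\rfloor)$ with $\vartheta\ge0$. This sequence is $M$-conclusive for every $M$ if $\vartheta\le1/2$, and for no $M$ if $\vartheta>1/2$.

{\rm(iii)} For $M\ge2$, the sequence $0,b,0,b,\dots$ is $M$-conclusive if and only if $b>2/3$. For $b=3/4$ and arbitrary data,
\[
\min_{j<n}R(x_j)\le2304\,\|x_{n+1}-x_0\|/\sqrt n.
\]
\end{corollary}

\begin{proof}
Theorem \ref{plane} and Step 2 of Theorem \ref{main} give bounded orbits whenever $E_1<\infty$. This proves (i), and also (ii) for $\vartheta>1/2$. Let $\vartheta\le1/2$. For large $n$, any two of $\alpha_n,\dots,\alpha_{n+M}$ differ by at least $c_Mn^{-\vartheta}$, where $c_M>0$. Two of them lie on the same covering sequence, so $E_M<\infty$ would imply $\sum n^{-2\vartheta}<\infty$. Hence $E_M=\infty$. Part (iii) follows from Theorem \ref{per}, and from \eqref{est2} and \eqref{basic} with $\bar t=4$ and $V(0,3)=1$.
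\end{proof}

All these results also hold for the simplified method \cite[Algorithm 3.4]{Hi}, run without its stopping tests. There $\bar z_n=P_Cx_n$ and $\bar y_n\in C$, so \eqref{basic} remains valid, and the two methods coincide on our examples. If one is free to enlarge the data, the trichotomy can also be enforced by including the identity among the $S_i$, since then $\rho_n\le5\delta_n$.

For every sequence $\{\alpha_n\}$, the proofs show that $E_M=\infty$ is sufficient and $E_1=\infty$ is necessary for $M$-conclusiveness. We have not closed this gap for $M\ge2$ and nonperiodic sequences with $\liminf\alpha_n\le1/2\le\limsup\alpha_n$. Apart from Theorem \ref{plane}, our counterexamples are infinite-dimensional.

\end{document}
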